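\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{\bf Bounding the level of the Simes--Hotelling test in finite samples when the number of subsets is nearly exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Simes--Hotelling test of Frostig and Benjamini compares two $p$-dimensional Gaussian means, using $n$ observations, by running Hotelling tests on $B$ subsets of $m$ coordinates and combining them with the Simes test. The existing argument for its validity is asymptotic and keeps $B$ fixed, although the recommended value is $B=p\log p$. We prove a finite-sample bound on its level that holds for every covariance matrix and every choice of subsets. When $m$ is proportional to $n$, the level is at most $\alpha(1+o(1))$ as long as $\log B=o(n/\log n)$, whatever the dimension. If $p=o(n^2/\log^2 n)$, no condition on $B$ is needed, so all $\binom pm$ subsets may be used. The bound gives a rate for the relative error, and it also covers $m/n\to0$ and $m/n\to1$.
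\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_{n_X}\sim N(\mu_X,\Sigma)$ and $Y_1,\dots,Y_{n_Y}\sim N(\mu_Y,\Sigma)$ be independent observations in $\mathbb R^p$, with $\Sigma$ unknown, and put $n=n_X+n_Y$. We wish to test
\begin{equation}
H_0:\mu_X=\mu_Y \qquad\text{against}\qquad H_1:\mu_X\ne\mu_Y .
\end{equation}
In genomics and imaging $p$ is often much larger than $n$, and the coordinates are strongly dependent. Frostig and Benjamini \cite{FB} proposed a test for this setting that uses the dependence and needs no resampling. This paper concerns its type I error. We first recall its two components.

\subsection{Hotelling $T^2$ test}

For a set $S$ of $m\le n-2$ coordinates, Hotelling's statistic \cite{Hot} is
\[
T_S^2=\frac{n_Xn_Y}{n}(\bar X_S-\bar Y_S)^\top\hat\Sigma_S^{-1}(\bar X_S-\bar Y_S),
\]
where $\hat\Sigma_S$ is the pooled sample covariance of these coordinates. Put $d=n-1-m$. Under $H_0$, the variable $dT_S^2/\{(n-2)m\}$ has the $F_{m,d}$ distribution, and its upper tail gives an exactly uniform p-value. One subset, or one random projection \cite{LJW}, discards most of the data, so it is natural to use many. Thulin \cite{Thu} averages the resulting statistics and calibrates the average by permutations.

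\subsection{Simes test}

Given ordered p-values $P_{(1)}\le\dots\le P_{(B)}$, the Simes test \cite{Sim} rejects when $\min_k BP_{(k)}/k\le\alpha$. Its level is exactly $\alpha$ for independent uniform p-values. Under unrestricted dependence the level can reach $\min\{1,\alpha(1+\frac12+\dots+\frac1B)\}$ \cite{Hom83}. The possible damage thus grows with $B$, and a result for fixed $B$ does not settle what happens when $B$ is large.

Section 2 describes the combined test, reviews earlier results and states our theorem. Section 3 draws the consequences for $m$ and $B$, and Section 4 gives two extensions. The full proof of the theorem is in the supplementary material, which follows the references.

\section{The level of the Simes--Hotelling test}

Choose subsets $S_1,\dots,S_B$ of size $m$, compute the Hotelling p-value $P_b$ of each, and report
\[
SH_{m,B}=\min_{1\le k\le B}\frac{B\,P_{(k)}}{k}.
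\]
In \cite{FB} the subsets are drawn uniformly at random. We allow any choice that is independent of the data, with or without repetitions.

The usual justification of the Simes test is positive dependence, either MTP$_2$ \cite{Sar} or the weaker property PRDS \cite{BY}. Theorem 2.1 of \cite{FB} states that $SH_{m,B}$ has asymptotic level at most $\alpha$ when $m/n\to\xi\in(0,1)$. The argument applies the multivariate central limit theorem to the vector of $B$ statistics and then uses PRDS for the limit. Although the statement does not restrict $B$, this argument covers only fixed $B$, and it gives no rate.

More is now known when the variances are given. Wei \cite{Wei} bounds the level of the Simes test by $e\alpha$ for any number of two-sided Gaussian tests, or of $\chi^2$ tests of groups with known covariance, and also treats univariate Student tests. The bound $e\alpha$ rests on convexity, which the acceptance region of Hotelling's test lacks as a set of data matrices. For a fixed number of two-sided Gaussian tests, Zhang \cite{Zha} proves exact validity at sufficiently small levels. With estimated covariance, Ghosh, Dobriban and Sarkar \cite{GDS} prove the Simes inequality for a particular pair of $t$ statistics. Ouyang et al.\ \cite{OPXQ} combine projected Hotelling tests by the Cauchy rule, and calibrate its far tail for fixed $B$ and $n$ when the eigenvalues of $\Sigma$ are bounded above and below. We know of no result that gives the level $\alpha+o(1)$ for a growing number of Hotelling tests under arbitrary covariance.

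\begin{theorem}\label{main}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\alpha\in(0,1)$, let $\nu=\min(m,\,n-1-m)\ge2$, and define
\begin{equation}\label{eps}
\varepsilon=\left[\frac{\log\nu}{\nu}\,\min\Big\{\log\frac{\nu B}{\alpha},\ \frac p\nu\log\frac\nu\alpha\Big\}\right]^{1/2}.
\end{equation}
If $\varepsilon\le c_0$, then under $H_0$
\[
\Pr(SH_{m,B}\le\alpha)\le\alpha\,(1+C_0\varepsilon)
\]
for every $\Sigma$ and every choice of subsets, independent of the data, such that the matrices $\Sigma_{S_b}$ are nonsingular.
\end{theorem}

The same proof applies to a single sample, with $n-m$ in place of $n-1-m$. The leading term $\alpha$ cannot be lowered, since it is attained by identical subsets, and by disjoint subsets when $\Sigma=I$.

The proof does not use a Gaussian approximation. We move the data along a path that makes the $b$th statistic more significant and fixes a complementary set of variables independent of it. If all the other statistics increased along this path, PRDS would hold. They need not increase. However, the derivative of each is a product of two factors, and a factor can be negative only when it is as small as its own sampling noise. A statistic that decreases somewhere therefore hardly moves at all. This lets us show that decreases faster than a multiple of $(\log\nu)/\nu$ are rare even among the very small p-values.

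To pass from this fact to the level we use the telescoping argument of \cite{Sar,BY}, in a first-crossing form with exponential scores that also appears in \cite[Theorem 3.1]{Wei}. The closest earlier argument is \cite[Theorem 3.4]{Wei}, which treats two-sided Gaussian tests at small levels by counting pairs that violate monotonicity and averaging over nearby levels. The new steps here are the analysis of Hotelling statistics along the path, and a truncation that removes the dependence on $B$.

\section{Consequences for choosing $m$ and $B$}

Substitution in \eqref{eps} gives the following statement in the regime of \cite{FB}.

\begin{corollary}\label{cor}
Fix $\alpha\in(0,1)$ and let $m/n\to\xi\in(0,1)$. Suppose that either
\begin{enumerate}
\item[(a)] $\log B=o(n/\log n)$, with $p$ arbitrary, or
\item[(b)] $p=o(n^2/\log^2n)$, with $B$ arbitrary.
\end{enumerate}
Then $\limsup_{n\to\infty}\sup_\Sigma\Pr(SH_{m,B}\le\alpha)\le\alpha$ under $H_0$, uniformly over the choice of subsets.
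\end{corollary}

The values recommended in \cite{FB} are $m=n/2$ and $B=p\log p$. For these values and $p\ge n$, the relative excess of the level is
\[
O\Big(\sqrt{\log n\,\log(p/\alpha)/n}\Big).
\]
The recommended test is therefore asymptotically valid whenever $\log p=o(n/\log n)$. Because the error is relative, $\alpha$ may also decrease as fast as $\exp\{-o(n/\log n)\}$. This matters when the test is one of many, as in a screen of gene sets.

Part (b) includes the test that uses every subset once. That test involves no randomization, and $\log\binom pm$ may be of order $n\log n$.

Nor does $m$ have to be proportional to $n$. At a fixed level it suffices that $\nu\to\infty$ and that $\log B=o(\nu/\log\nu)$ or $p=o(\nu^2/\log^2\nu)$. The bound is best near $m=n/2$, the value that \cite{LJW} suggests on grounds of power.

\section{Extensions}

\subsection{Random projections}

The subsets may be replaced by any $B$ linear maps from $\mathbb R^p$ to $\mathbb R^m$, independent of the data, provided that each image has nonsingular covariance. To see this, stack the $B$ images into one Gaussian vector. Theorem \ref{main} permits its covariance to be singular, so the bound holds with the first term of the minimum in \eqref{eps}. This calibrates repeated use of the test of \cite{LJW} without resampling.

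\subsection{Locating the difference}

After rejecting $H_0$ one may ask which of the hypotheses $\mu_{X,S_b}=\mu_{Y,S_b}$ are false. Hommel's procedure \cite{Hom88}, the closure of the Simes test, makes a false rejection only if the Simes test rejects the intersection of the true hypotheses. Condition on the subsets and apply Theorem \ref{main} to the coordinates involved in the true hypotheses. Since $\varepsilon$ is nondecreasing in $B$ and $p$, the familywise error rate is at most $\alpha(1+C_0\varepsilon)$ for all $\mu_X,\mu_Y$ whenever $\varepsilon\le c_0$.

\section*{Conclusions}

The Simes--Hotelling test keeps its level, up to a vanishing relative error and uniformly in the covariance, for a nearly exponential number of subsets. Up to nearly quadratic dimension it does so for any number of subsets. We have not computed the constants, so the theorem does not give a numerical guarantee at a specified small sample size. We also leave open whether asymptotic validity holds when both conditions of Corollary \ref{cor} fail.

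\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\textbf{\large Supplementary Materials}\end{center}

\section{Notation and lemmas for a single statistic}

The letters $c,C$ denote positive absolute constants that may change from line to line. Since $p\ge\nu$, we have $\varepsilon^2\ge(\log\nu)^2/\nu$. By taking $c_0$ small we may therefore assume throughout that $\nu$ exceeds any given absolute constant. We condition on the subsets and put
\[
N=m+d,\qquad \sigma=\sqrt{m/N},\qquad \tau=\sqrt{d/N}.
\]
Then $\sigma^2+\tau^2=1$ and $\nu/2\le N\sigma^2\tau^2=m\tau^2\le\nu$.

We use four standard facts.
\begin{enumerate}
\item[(F1)] Let $\gamma$ be a standard Gaussian vector and $\Omega$ a symmetric matrix. For $2|\lambda|\|\Omega\|<1$, the log moment generating function of $\gamma^\top\Omega\gamma-\tr\Omega$ at $\lambda$ is at most $\lambda^2\|\Omega\|_F^2/(1-2|\lambda|\|\Omega\|)$. Hence $|\gamma^\top\Omega\gamma-\tr\Omega|\le2\|\Omega\|_F\sqrt s+2\|\Omega\|s$ with probability at least $1-2e^{-s}$ \cite{LM,BLM}.
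\item[(F2)] If $W$ is a $k\times k$ standard Wishart matrix with $l\ge k$ degrees of freedom, and $x\neq0$ is independent of $W$, then $|x|^2/(x^\top W^{-1}x)$ is $\chi^2_{l-k+1}$ and independent of $x$ \cite{MKB}.
\item[(F3)] The least singular value of an $N\times m$ standard Gaussian matrix is below $\sqrt N-\sqrt m-x$ with probability at most $e^{-x^2/2}$ \cite[Theorem II.13]{DS}.
\item[(F4)] A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$, and falls more than $x$ below its mean with probability at most $e^{-x^2/(2\lambda^2)}$ \cite{BLM}.
\end{enumerate}
If $x$ is uniform on the unit sphere of $\mathbb R^k$ and $0\preceq\Omega\preceq I$, then
\begin{equation}\label{sph}
\Pr\Big(|k\,x^\top\Omega x-\tr\Omega|>2\sqrt{s\tr\Omega}+2s\Big)\le2e^{-s}.
\end{equation}
Indeed, $\Omega_0=\Omega-k^{-1}(\tr\Omega)I$ has $\|\Omega_0\|\le1$ and $\|\Omega_0\|_F^2\le\tr\Omega$. The variable $k\,x^\top\Omega_0x$ is the conditional mean of $\gamma^\top\Omega_0\gamma$ given $\gamma/|\gamma|=x$, so Jensen's inequality transfers the moment bound in (F1).

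Under $H_0$, an orthogonal transformation of the observations gives $N$ independent $N(0,\Sigma)$ rows. The first is $\sqrt{n_Xn_Y/n}\,(\bar X-\bar Y)^\top$, and the others have scatter matrix $(n-2)\hat\Sigma$. Write these rows as $Z\Sigma^{1/2}$, where $Z$ is an $N\times p$ standard Gaussian matrix. Let the columns of $Q_b$ be an orthonormal basis for the span of the columns of $\Sigma^{1/2}$ indexed by $S_b$. With $e_1$ the first basis vector of $\mathbb R^N$, put
\[
G_b=ZQ_b,\qquad z_b=G_b^\top e_1,\qquad \Pi_b=I-G_bG_b^+ ,
\]
where $^+$ denotes the pseudoinverse. Define $\theta_b\in[0,\pi/2]$ by $\cos\theta_b=|\Pi_be_1|$. Linear invariance and the Sherman--Morrison formula give $T^2_{S_b}=(n-2)\tan^2\theta_b$. Therefore
\[
y_b:=-\log P_b=\Lambda(\theta_b),\qquad\text{where}\quad\Lambda(t)=-\log\Pr(\theta_b\ge t).
\]
Each $y_b$ is standard exponential. We write $\varphi$ for the inverse of $\Lambda$ on $[0,\pi/2)$.

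The first lemma is a form of the classical representation of $T^2$ as a ratio of independent $\chi^2$ variables \cite{MKB}, which is also the starting point in \cite{FB}.

\begin{lemma}\label{polar}
Fix $b$ and put $\hat z=z_b/|z_b|$. There are a variable $\varrho\sim\chi_N$, a unit vector $f\perp e_1$ and a matrix $G_0$ such that
\[
G_b=\varrho\,a(\theta_b)\hat z^\top+G_0,\qquad a(t)=e_1\sin t+f\cos t,
\]
and $\theta_b$ is independent of $\omega_b=\big(\varrho,\hat z,f,G_0,Z(I-Q_bQ_b^\top)\big)$. The density of $\theta_b$ is proportional to $\sin^{m-1}t\,\cos^{d-1}t$. Moreover, with a dot denoting $d/dt$,
\[
|z_b|=\varrho\sin\theta_b,\qquad \Pi_be_1=\dot a(\theta_b)\cos\theta_b,\qquad
\frac{\varrho^2|G_b^+e_1|^2}{\sin^2\theta_b}\sim1+\frac{\chi^2_{m-1}}{\chi^2_{d+1}} .
\]
\end{lemma}

\begin{proof}
Condition on $\hat z$ and complete it to an orthogonal matrix $(\hat z,O)$. The matrix $G_bO$ has a zero first row, and its other entries are independent standard Gaussians. Also $G_b\hat z=|z_b|e_1+\gamma$, where $|z_b|\sim\chi_m$ and $\gamma$ is standard Gaussian in $e_1^\perp$. The three objects $G_bO$, $|z_b|$ and $\gamma$ are independent.

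Let $\gamma_0$ be the projection of $\gamma$ on the column space of $G_bO$, and let $f$ be the direction of $\gamma-\gamma_0$. Then $|\gamma-\gamma_0|\sim\chi_d$ is independent of $(G_bO,\gamma_0,f)$. Write $(|z_b|,|\gamma-\gamma_0|)=\varrho(\sin\theta,\cos\theta)$. The radius is $\chi_N$, and the angle is independent of it and has the stated density. The decomposition holds with $G_0=\gamma_0\hat z^\top+G_bOO^\top$, and $Z(I-Q_bQ_b^\top)$ is independent of $G_b$.

The column space of $G_b$ is the orthogonal sum of that of $G_bO$ and the line through $a(\theta)$. So $e_1=a(\theta)\sin\theta+\dot a(\theta)\cos\theta$ splits $e_1$ into its projection and its residual, and $\theta=\theta_b$. Finally,
$G_b^+e_1=\varrho^{-1}\sin\theta\,\{\hat z-O(G_bO)^+\gamma\}$,
and (F2) gives the law of $|(G_bO)^+\gamma|^2$.
\end{proof}

The mode $\theta_*$ of this density satisfies $\sin^2\theta_*=(m-1)/(N-2)$. Let $\cJ$ and $\cJ_0$ be the closed intervals centered at $\theta_*$ with radii $\sigma\tau/4$ and $\sigma\tau/8$. Then
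\begin{equation}\label{trig}
\sigma/2\le\sin t\le2\sigma,\qquad \tau/2\le\cos t\le2\tau\qquad(t\in\cJ).
\end{equation}

\begin{lemma}\label{marg}
\begin{enumerate}
\item[(i)] $\Pr(|\theta_b-\theta_*|>x)\le Ce^{-Nx^2/4}$ for $x\ge0$.
\item[(ii)] $\Lambda(\theta_*+x)\le C(1+Nx^2)$ for $0\le x\le\sigma\tau/8$.
\item[(iii)] $\Lambda$ is convex, and $\Lambda'/(e^\Lambda-1)$ is nonincreasing on $(0,\pi/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be the density. The function $(-\log g)''=(m-1)/\sin^2t+(d-1)/\cos^2t$ is at least $N-2$ everywhere and at most $8N$ on $\cJ$. Since $N^{-1/2}\le\sigma\tau/8$, it follows that $c\sqrt N\le g(\theta_*)\le C\sqrt N$. Integrating the resulting Gaussian upper bound for $g$ gives (i). Integrating the Gaussian lower bound over $[\theta_*+x,\theta_*+x+N^{-1/2}]$ gives (ii). The survival function and the distribution function of a log-concave density are log-concave. This gives (iii), because $\Lambda'/(e^\Lambda-1)$ is the logarithmic derivative of the distribution function.
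\end{proof}

From now on $L$ is a number with
\begin{equation}\label{Lrange}
3\log\nu\le L\le\frac{\nu}{4\log\nu},
\end{equation}
and we put $\Delta=4\sqrt{L/N}$ and $\cI=[\theta_*-\Delta,\theta_*+\Delta]$. Since $\nu$ is large, $L/\nu$ and $\Delta/(\sigma\tau)$ are as small as we please. In particular $\cI\subset\cJ_0$. Lemma \ref{marg} gives
\begin{equation}\label{window}
\Pr(\theta_b\notin\cI)\le e^{-3L},\qquad
\varphi([1/\nu,2L])\subset\cI,\qquad
\Lambda'\le C\sqrt{NL}\ \text{ on }(-\infty,\theta_*+\Delta].
\end{equation}
The second statement follows from the first, and the third from $\Lambda'(\theta_*+\Delta)\le\Lambda(\theta_*+2\Delta)/\Delta$.

\section{Theorem and lemmas for a pair of statistics}

Fix $b$. Replacing $\theta_b$ by $t$ in Lemma \ref{polar} defines a path of data matrices
\[
Z(t)=Z+\varrho\,\{a(t)-a(\theta_b)\}\hat z^\top Q_b^\top ,
\]
which is a function of $\omega_b$ alone. Let $\theta_j(t)$ and $y_j(t)$ be the values of $\theta_j$ and $y_j$ computed from $Z(t)$.

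\begin{theorem}\label{pair}
There is an absolute constant $C_1$ such that the following holds with $\kappa=C_1(\log\nu)/\nu$. Call $j$ \emph{exceptional} if $t\mapsto\theta_j(t)+\kappa t$ fails to be nondecreasing on $\cI$. Then for all $b$ and $j$, all $t\in\cI$ and all $r\in[0,2L]$,
\[
\Pr\big(j\text{ is exceptional},\ y_j(t)\ge r\big)\le\nu^{-3}e^{-r}.
\]
\end{theorem}

The factor $e^{-r}$ is what allows $B$ to be large. To prove the theorem, fix $j$ and put
\[
R=Q_b^\top Q_j,\qquad v=\varrho R^\top\hat z=R^\top z_b/\sin\theta_b,\qquad H(t)=Z(t)Q_j ,
\]
so that $\dot H=\dot av^\top$. Where $H$ has full column rank, define the following functions of $t$:
\begin{gather*}
\Pi=I-HH^+,\qquad w=H(H^\top H)^{-1}v,\qquad u=\langle w,e_1\rangle,\qquad q=\langle\dot a,\Pi e_1\rangle,\\
A_1=u/\sigma,\qquad D_1=\tau^2|w|^2,\qquad A_2=q/\tau,\qquad D_2=|\Pi\dot a|^2+\tau^2 .
\end{gather*}
We shall see that $\dot\theta_j$ is comparable to $A_1A_2$, and that $|A_i|+D_i$ controls the variation of $A_i$. Three lemmas are needed.

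\begin{lemma}\label{overlap}
For $s\ge1$, we have $d^2/N\le C\{\tr(\Pi_b\Pi_j)+s\}$ with probability at least $1-Ce^{-s}$.
\end{lemma}

\begin{proof}
Put $\ell=d/\sqrt N$. It suffices to prove that $\Pr\{\tr(\Pi_b\Pi_j)<\ell^2/16\}\le Ce^{-c\ell^2}$. This gives the lemma for $s\le c\ell^2$, and for larger $s$ the lemma is trivial. We may assume that $\ell$ is large.

Let $\mathcal W$ be the set of $N\times m$ matrices with least singular value at least $\ell/4$. Since $\sqrt N-\sqrt m\ge\ell/2$, (F3) gives $\Pr(G_b\notin\mathcal W)\le e^{-\ell^2/32}$. For $G,\tilde G\in\mathcal W$,
\[
\|GG^+-\tilde G\tilde G^+\|_F=\sqrt2\,\|(I-\tilde G\tilde G^+)(G-\tilde G)G^+\|_F\le(C/\ell)\|G-\tilde G\|_F .
\]
By Kirszbraun's theorem, followed by projection on a convex set, $G\mapsto I-GG^+$ extends from $\mathcal W$ to a $(C/\ell)$-Lipschitz map $\Phi$ with $0\preceq\Phi\preceq I$.

A change of the bases $Q_b$ and $Q_j$ does not affect $\Pi_b$ and $\Pi_j$. So in this proof we may take $R$ diagonal with entries in $[0,1]$. Then $(G_b,G_j)$ has the law of the pair $G^{(0)}R^{1/2}+G^{(i)}(I-R)^{1/2}$, $i=1,2$, where the $G^{(i)}$ are independent standard Gaussian matrices. The two members are independent and identically distributed given $G^{(0)}$. Hence $U=\|\Phi(G_b)\Phi(G_j)\|_F$ satisfies
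\[
\E U^2=\E\tr\{\Phi(G_b)^2\Phi(G_j)^2\}\ge\|\E\,\Phi(G_b)^2\|_F^2\ge\frac{\{\E\tr\Phi(G_b)^2\}^2}{N}\ge\ell^2\Pr(G_b\in\mathcal W)^2 .
\]
As a function of $Z$, $U$ is $(C/\ell)$-Lipschitz. By (F4), $\E U\ge\ell/2$ and $\Pr(U<\ell/4)\le e^{-c\ell^4}$. Finally, $U^2=\tr(\Pi_b\Pi_j)$ when $G_b,G_j\in\mathcal W$.
\end{proof}

\begin{lemma}\label{noise}
Evaluate $A_i$ and $D_i$ at the observed point $t=\theta_b$. There are absolute constants $c_2,C_2>0$ and an event $\cR$ with $\Pr(\cR^c)\le Ce^{-c\nu}$, on which $G_j$ has full rank, $\theta_j\in\cJ_0$ and $|A_1|+D_1\le C_2$, such that
\[
\Theta=\nu\max_{i=1,2}(c_2D_i-A_i)_+
\]
satisfies $\Pr(\cR,\ \Theta>s\mid\theta_j)\le Ce^{-cs}$ for all $s\ge0$.
\end{lemma}

\begin{proof}
At the observed point $H=G_j$ and $\Pi=\Pi_j$. Put $\beta=G_j^+e_1$. Let $\cR_0$ be the event that $G_j$ has full rank and
\[
\theta_b,\theta_j\in\cJ_0,\qquad |z_j|\le2\sqrt m,\qquad |\beta|\le6\sigma/\sqrt d,\qquad |w|^2\le2|v|^2/d .
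\]
Then $\Pr(\cR_0^c)\le Ce^{-c\nu}$. For the first three conditions this follows from Lemmas \ref{polar} and \ref{marg}(i) and from (F1). For the last, write $G_j^\top G_j=z_jz_j^\top+W$. The Wishart matrix $W$ is independent of the first row of $Z$, which determines the direction of $v$. So $|w|^2\le v^\top W^{-1}v=|v|^2/\chi^2_d$ by (F2). Now fix $s\ge1$.

\emph{The first factor.} Put $\Omega=R^\top R$ and $K=\tr\Omega\le m$. We have $z_b=Rz_j+\zeta$, where $\zeta\sim N(0,I-RR^\top)$ is independent of $G_j$. Thus
\[
v\sin\theta_b=\Omega z_j+R^\top\zeta,\qquad u=v^\top\beta,\qquad z_j^\top\beta=\sin^2\theta_j .
\]
Given $\theta_j$, the law of $G_j$ is invariant under right multiplication by orthogonal matrices. So each of the vectors $z_j$, $\beta$ and $z_j/|z_j|\pm\beta/|\beta|$, when nonzero, has a uniform direction. Apply \eqref{sph} to these directions and use polarization, and apply (F1) to $\zeta$ given $G_j$. With probability at least $1-Ce^{-s}$ given $\theta_j$, we obtain
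\begin{gather*}
\Big|z_j^\top\Omega\beta-\frac Km\sin^2\theta_j\Big|\le C|z_j||\beta|\frac{\sqrt{Ks}+s}{m},\qquad
|\Omega z_j|^2\le C|z_j|^2\frac{K+s}{m},\\
(\zeta^\top R\beta)^2\le Cs\,\beta^\top\Omega\beta\le Cs|\beta|^2\frac{K+s}m,\qquad
|R^\top\zeta|^2\le C(K+s).
\end{gather*}
On $\cR_0$ these inequalities and \eqref{trig} imply
\[
\Big|A_1-\lambda\frac Km\Big|\le C\frac{\sqrt{Ks}+s}{m\tau}\le C\Big(\sqrt{\frac Km\cdot\frac s\nu}+\frac s\nu\Big),\qquad
D_1\le\frac{2|v|^2}{N}\le C\Big(\frac Km+\frac s\nu\Big),
\]
where $\lambda=\sin^2\theta_j/(\sigma\sin\theta_b)\in[1/8,8]$. Hence
\begin{equation}\label{first}
A_1\ge cD_1-Cs/\nu,\qquad |A_1|+D_1\le C(1+s/\nu).
\end{equation}

\emph{The second factor.} By Lemma \ref{polar}, $\dot a=\Pi_be_1/\cos\theta_b$. So $\theta_b,\theta_j,A_2,D_2$ are rotation invariant functions of $(\Pi_b,\Pi_j,e_1)$. The law of $(\Pi_b,\Pi_j)$ is rotation invariant too. In computing the joint law of these four variables we may therefore treat $e_1$ as a uniform unit vector independent of the projections. Write $e_1=x_0\cos\theta_j+x_1\sin\theta_j$. Given the projections and $\theta_j$, the vectors $x_0$ and $x_1$ are independent and uniform on the unit spheres of the range and the kernel of $\Pi_j$. Also $\tilde K=\tr(\Pi_b\Pi_j)$ is independent of $\theta_j$. By \eqref{sph} and Lemma \ref{overlap}, with probability at least $1-Ce^{-s}$ given $\theta_j$,
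\begin{gather*}
\tilde K/2-Cs\le d\,|\Pi_bx_0|^2\le C(\tilde K+s),\qquad m\langle x_1,\Pi_bx_0\rangle^2\le Cs|\Pi_bx_0|^2,\\
m|\Pi_j\Pi_bx_1|^2\le C(\tilde K+s),\qquad d\tau^2\le C(\tilde K+s).
\end{gather*}
We also have
\begin{align*}
q\cos\theta_b&=\cos^2\theta_j\,\big\{|\Pi_bx_0|^2+\tan\theta_j\,\langle x_1,\Pi_bx_0\rangle\big\},\\
|\Pi_j\dot a|\cos\theta_b&\le\cos\theta_j\,\big\{|\Pi_bx_0|+\tan\theta_j\,|\Pi_j\Pi_bx_1|\big\}.
\end{align*}
If $\theta_b,\theta_j\in\cJ$, then $\tan^2\theta_j\le16m/d$, and the first expression in braces is at least $|\Pi_bx_0|^2/2-Cs/d$. It follows that $A_2\ge(c\tilde K-Cs)/d$ and $D_2\le C(\tilde K+s)/d$. Hence
\begin{equation}\label{second}
A_2\ge cD_2-Cs/\nu .
\end{equation}

Let $\cR=\cR_0\cap\{|A_1|+D_1\le C_2\}$. For $C_2$ large enough, \eqref{first} with $s=\nu$ gives the bound on $\Pr(\cR^c)$. For $c_2$ small enough, \eqref{first} and \eqref{second} give the tail bound on $\Theta$.
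\end{proof}

\begin{lemma}\label{path}
Suppose that $\cR$ occurs and $\theta_b\in\cI$. Then $\theta_j(t)$ is smooth on $\cI$. If $\dot\theta_j<-x$ somewhere on $\cI$, for some $x>0$, then $\Theta\ge c\nu x$ and $|\dot\theta_j|\le C\Theta/\nu$ everywhere on $\cI$.
\end{lemma}

\begin{proof}
Put $t_0=\theta_b$. We have $H(t)=\big[I+\{a(t)-a(t_0)\}w(t_0)^\top\big]H(t_0)$, and on $\cI$ the rank one term has norm at most $2\Delta\sqrt{C_2}/\tau<1$. So $H(t)$ has full rank on $\cI$. Differentiating with $\dot H=\dot av^\top$ gives
\[
\dot\Pi=-(\Pi\dot a)w^\top-w(\Pi\dot a)^\top,\qquad \dot w=|w|^2\Pi\dot a-\langle\dot a,w\rangle w .
\]
Since $\ddot a=-a$ and $\Pi w=0$, it follows that
\begin{equation}\label{ode}
\begin{aligned}
\dot u&=|w|^2q-\langle\dot a,w\rangle u, &
\tfrac{d}{dt}|w|^2&=-2\langle\dot a,w\rangle|w|^2,\\
\dot q&=-\langle\Pi a,\Pi e_1\rangle-|\Pi\dot a|^2u-\langle\dot a,w\rangle q,\quad &
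\tfrac{d}{dt}|\Pi\dot a|^2&=-2\langle\Pi a,\Pi\dot a\rangle-2\langle\dot a,w\rangle|\Pi\dot a|^2 .
\end{aligned}
\end{equation}
Put $V_i=|A_i|+D_i$. Let $\cI_1$ be the largest subinterval of $\cI$ containing $t_0$ on which $\theta_j(t)\in\cJ$ and $V_1(t)\le2C_2$. Differentiating $\cos^2\theta_j=e_1^\top\Pi e_1$ gives, on $\cI_1$,
\begin{equation}\label{prod}
\dot\theta_j=\frac{uq}{\sin\theta_j\cos\theta_j}=\lambda(t)A_1A_2,\qquad \tfrac14\le\lambda(t)\le4 .
\end{equation}

On $\cI_1$ we have $|w|\le C/\tau$, $|u|\le C$ and $|q|\le|\Pi e_1|\le2\tau$. In particular $|A_2|\le2$. The identity $a\sin t=e_1-\dot a\cos t$ gives $|\Pi a|\le\min(1,8\tau/\sigma)\le C\tau$, where we used $\sigma^2+\tau^2=1$. Substituting these bounds in \eqref{ode} yields
\[
|\dot A_i|+|\dot D_i|\le\frac{C}{\sigma\tau}V_i,\qquad i=1,2 .
\]
By Gronwall's inequality,
\begin{equation}\label{gron}
|A_i(t)-A_i(t_0)|+|D_i(t)-D_i(t_0)|\le\delta V_i(t_0),\qquad \delta=C\Delta/(\sigma\tau),
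\end{equation}
and $\delta$ is as small as we please. By \eqref{prod}, also $|\theta_j(t)-\theta_j(t_0)|\le C\Delta<\sigma\tau/8$. Both conditions defining $\cI_1$ thus hold strictly on it, so $\cI_1=\cI$ by continuity.

Put $E_i=A_i(t_0)+\Theta/\nu$. The definition of $\Theta$ gives $E_i\ge c_2D_i(t_0)\ge0$, and hence $V_i(t_0)\le CE_i+\Theta/\nu$. By \eqref{gron},
\[
A_i(t)\ge E_i/2-2\Theta/\nu,\qquad |A_i(t)|\le C(E_i+\Theta/\nu)\qquad(t\in\cI).
\]
Suppose that $\dot\theta_j<-x$ at some point. Both factors in \eqref{prod} are bounded, so $A_i<-cx$ at that point for some $i$. The first inequality then gives $\Theta\ge c\nu x$ and $E_i\le4\Theta/\nu$. The second gives $|A_i|\le C\Theta/\nu$ on all of $\cI$, and \eqref{prod} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pair}]
Let $\mathcal E$ be the event in the theorem. It depends only on $\omega_b$, which is independent of $\theta_b$. So $\Pr(\mathcal E)\le2\Pr(\mathcal E,\ \theta_b\in\cI)$.

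On $\mathcal E\cap\cR\cap\{\theta_b\in\cI\}$, Lemma \ref{path} shows that $\Theta\ge c\nu\kappa$ and that the observed angle satisfies $\theta_j\ge\varphi(r)-C\Delta\Theta/\nu$. By \eqref{window}, the observed score satisfies $y_j\ge r-CL\Theta/\nu$. Split according to $k=\lceil\Theta\rceil$ and apply Lemma \ref{noise}, recalling that $y_j$ is a standard exponential function of $\theta_j$:
\[
\Pr(\mathcal E)\le Ce^{-c\nu}+\sum_{k\ge c\nu\kappa}Ce^{-ck}\,e^{-r+CLk/\nu}.
\]
Since $L/\nu$ is small, the sum is at most $C\nu^{-cC_1}e^{-r}$, where $c$ and $C$ do not depend on $C_1$. For the same reason the first term is at most $\nu^{-3}e^{-2L}/2$. A large enough $C_1$ gives the result.
\end{proof}

\section{Proof of Theorem \ref{main}}

For real $r$ put
\[
M_r=\frac{e^r}{B}\sum_{j=1}^B\mathbf 1\{y_j\ge r\},\qquad M_r^*=\sup_{s\le r}M_s .
\]
If $P_{(k)}\le\alpha k/B$, then $M_r\ge1/\alpha$ at $r=-\log P_{(k)}$. So the test rejects only if $M_r\ge1/\alpha$ for some $r$. The next lemma handles $r\le L$.

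\begin{lemma}\label{max}
Assume \eqref{Lrange} and put $\eta=\sqrt{L\log\nu/\nu}$. For every $B$ and every $\alpha\in(0,1)$,
\[
\Pr(M_L^*\ge1/\alpha)\le\alpha(1+C\eta).
\]
\end{lemma}

\begin{proof}
Put $h=1/\nu$, so that $h\le\eta\le1/2$, and let $r_0=\log(1/\alpha)-\eta$. If $r_0<\eta$, then $\alpha(1+4\eta)\ge1$. If $r_0\ge L$, the event is empty because $M_r\le e^r$. So assume that $\eta\le r_0<L$.

Let $r_k=r_0+kh$, and let $k_*\le\nu L$ be the first index with $r_{k_*}\ge L$. Let $\psi$ equal $0$ below $e^{r_0}$, equal $1$ above $1/\alpha$, and be linear in between. Its slope is at most $2\alpha/\eta$. The variables $\psi_k=\psi(M^*_{r_k})$ are nondecreasing in $k$, and $\psi_0=0$.

If $\psi_{k+1}>\psi_k$, then $M_s>e^{r_0}$ for some $s\in(r_k,r_{k+1}]$, and so $M_{r_k}>e^{r_0-h}$. Write $\E_{b,k}$ for expectation given $y_b\ge r_k$. Then
\begin{align}
e^{r_0-h}\Pr(M_L^*\ge1/\alpha)&\le\sum_{k=0}^{k_*-1}\E\{M_{r_k}(\psi_{k+1}-\psi_k)\}
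=\frac1B\sum_{b=1}^B\sum_{k=0}^{k_*-1}\E_{b,k}(\psi_{k+1}-\psi_k)\notag\\
&\le1+\frac1B\sum_{b=1}^B\sum_{k=1}^{k_*}\big(\E_{b,k-1}\psi_k-\E_{b,k}\psi_k\big).\label{tele}
\end{align}

Fix $b$ and $k$. Let $y-r_{k-1}$ be standard exponential and independent of $\omega_b$, and put $t=\varphi(y)$ and $t^+=\varphi(y+h)$. By Lemma \ref{polar} and the lack of memory of the exponential law, $Z(t)$ and $Z(t^+)$ have the laws of $Z$ given $y_b\ge r_{k-1}$ and given $y_b\ge r_k$, respectively. The summand in \eqref{tele} is therefore $\E\{\psi_k(t)-\psi_k(t^+)\}$, where the argument indicates the point on the path.

Outside an event of probability at most $e^{1-L}$ we have $y+h\le2L$, and then $t,t^+\in\cI$ by \eqref{window}. Fix such a value of $y$. Since $y\ge h$, Lemma \ref{marg}(iii) gives
\[
t^+-t\le\frac{h}{\Lambda'(t)},\qquad \frac{\Lambda'(t^+)}{\Lambda'(t)}\le\frac{e^{y+h}-1}{e^y-1}\le e^h+1\le3 .
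\]
Let $s\in[r_0,r_k]$, so that $\varphi(s)\le t^+$. If $j$ is not exceptional and $y_j(t)\ge s$, then $\theta_j(t^+)\ge\varphi(s)-\kappa(t^+-t)$. By convexity of $\Lambda$,
\[
y_j(t^+)\ge s-\Lambda'(t^+)\,\kappa(t^+-t)\ge s-3\kappa h .
\]
The exceptional indices contribute to $M_s(t)$ at most
\[
\Gamma=\frac1B\sum_{j\text{ exceptional}}e^{\min\{y_j(t),\,2L\}} .
\]
Integrating the bound of Theorem \ref{pair} over $r$ gives $\E(\Gamma\mid y)\le(1+2L)\nu^{-3}$.

We have shown that $M^*_{r_k}(t^+)\ge e^{-3\kappa h}M_s(t)-\Gamma$ for all $s\in[r_0,r_k]$. If $\psi_k(t)>0$, the supremum of $M_s(t)$ over these $s$ is $M^*_{r_k}(t)$, and hence
\[
M^*_{r_k}(t^+)\ge\min\{M^*_{r_k}(t),1/\alpha\}-3\kappa h/\alpha-\Gamma .
\]
In all cases, therefore, $\psi_k(t)-\psi_k(t^+)\le(2/\eta)(3\kappa h+\Gamma)$. The inner sum in \eqref{tele} is then at most
\[
\nu L\Big\{\frac2\eta\big(3\kappa h+3L\nu^{-3}\big)+e^{1-L}\Big\}\le C\eta,
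\]
because $\kappa L=C_1\eta^2$, $L^2/\nu^2\le\eta^2$ and $\nu Le^{-L}\le1/\nu$. Since $e^{h-r_0}\le\alpha e^{2\eta}$, the lemma follows.
\end{proof}

It remains to choose $L$ so that a crossing beyond $L$ has probability at most $\alpha/\nu$, which is at most $\alpha\varepsilon$. In both cases below $L\ge3\log\nu$ and $\eta\le C\varepsilon$, so \eqref{Lrange} holds when $c_0$ is small.

\emph{The first term in \eqref{eps} is the minimum.} Take $L=3\log(\nu B/\alpha)$. A crossing beyond $L$ requires $\max_by_b>L$, which has probability at most $Be^{-L}\le\alpha/\nu$.

\emph{The second term is the minimum.} Take $x=4\log(\nu/\alpha)$ and $L=C_3px/\nu$, with an absolute constant $C_3\ge1$ chosen below. Then \eqref{Lrange} gives $x\le\nu\le p\le\nu^2$. We show that, conditionally on any one very small p-value, the whole first row of $Z$ is unusually long.

Let $U=|Z^\top e_1|^2\sim\chi^2_p$ and $U_0=p+4\sqrt{px}$. By (F1), $\Pr(U>U_0)\le2e^{-x}$. By Lemma \ref{marg}(ii), the point $t_1=\theta_*+c\sqrt{L/N}\in\cI$ satisfies $\Lambda(t_1)\le L$ for a small absolute $c$. By \eqref{trig},
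\[
N\sin^2t_1\ge m-1+\tfrac12N\sigma\tau(t_1-\theta_*)\ge m+c\sqrt{\nu L}.
\]
Fix $b$ and $r\ge L$. On $\{y_b\ge r\}$ we have $\theta_b\ge t_1$, and Lemma \ref{polar} gives
\[
U\ge\varrho^2\sin^2t_1+|(I-Q_bQ_b^\top)Z^\top e_1|^2 .
\]
The right side is a function of $\omega_b$, so it is independent of $y_b$. It is distributed as $\chi^2_N\sin^2t_1+\chi^2_{p-m}$, with independent terms. Its mean is at least $p+c\sqrt{C_3px}$, and the sum of its squared weights is $N\sin^4t_1+p-m\le16p$. By (F1), it lies within $10\sqrt{px}$ of its mean with probability at least $1-2e^{-x}$. Choose $C_3$ so that $c\sqrt{C_3}>14$. Then $\Pr(U\le U_0\mid y_b\ge r)\le2e^{-x}$, and averaging over $b$ gives
\[
\E\big[M_r\mathbf 1\{U\le U_0\}\big]\le2e^{-x}\qquad(r\ge L).
\]
There are at most $2^p$ distinct subsets, so $\Pr(\max_by_b>2p)\le2^pe^{-2p}\le e^{-x}$. Also $M_s\le eM_r$ for $s\in[r,r+1]$. Markov's inequality at $r=L,L+1,\dots,L+2p-1$ now bounds the probability of a crossing beyond $L$ by
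\[
3e^{-x}+2p\cdot e\alpha\cdot2e^{-x}\le C\nu^2(\alpha/\nu)^4\le\alpha/\nu .
\]

In both cases Lemma \ref{max} gives $\Pr(SH_{m,B}\le\alpha)\le\alpha(1+C\eta)+\alpha/\nu\le\alpha(1+C_0\varepsilon)$. \qed

\end{document}
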